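# COUNTING MONOTONE PREDICTIONS WITH PARTIALLY ORDERED OUTCOMES, AND THEIR TYPICAL SHAPE FOR INTERVAL ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $n$ Boolean attributes with values in a finite partial order $V$ is called $V$-monotone if raising the attributes never lowers the outcome; a change to an incomparable outcome is allowed. We count these functions for fixed $V$ as $n\to\infty$. The logarithm of their number is $2^n\log w$ plus an excess, where $w$ is the width of $V$. The excess is determined asymptotically if $V$ has several antichains of size $w$, and up to a constant factor if it has only one. When $V$ is an interval order, we also describe a typical $V$-monotone function. Outside a bounded number of levels of the cube, its values are almost exactly independent, each uniform on an antichain that depends only on the fraction of attributes present. The fractions at which this antichain changes are explicit, and they need not equal $1/2$.

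**Key words.** monotone prediction, partially ordered outcomes, Dedekind's problem, interval order, entropy

**AMS subject classifications.** 06A07, 05A16, 60C05

## 1. Introduction.

Boros, Hammer, and Hooker [4] proposed fitting observations with partially ordered outcomes by a function that never reverses the order. They called such functions $V$-monotone. Their closing table shows that, after the fit, most unobserved attribute vectors can still be given several values. We ask how this freedom is distributed. How many $V$-monotone functions are there, and what does a typical one predict? Two of their examples show what can happen.

In the tax auditing example there are $n$ Boolean attributes and two ordered outcomes. Counting the monotone functions is then Dedekind's problem, and it is classical that a typical one switches from "no audit" to "audit" when about half of the attributes are present.

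In the carcinogenicity example each test result is *negative*, *indefinite*, *no data*, or *positive*. These four results are ordered like $\{0,1\}^2$, so the attribute vectors again form a Boolean cube. The level of a vector is a score, to which the four results contribute 0, 1, 1, and 2 points. The outcomes are *harmless* at the bottom, *dangerous* at the top, and two incomparable outcomes in between.

Here, as the number of tests grows, nothing happens at the middle. We show that a typical $V$-monotone function says *harmless* for every score below a fraction

$$\frac{\log(3/2)}{\log(9/2)}=0.2695\ldots$$

of the maximum, says *dangerous* for every score above the fraction $0.7304\ldots$, and tosses a fair coin between the other two outcomes at each vector in between. Only a bounded number of scores, next to the two thresholds, are exceptions.

A rough calculation explains the constant. Declaring all vectors of score less than $K$ harmless loses a factor 2 for each of them, but gives every vector of score $K$ a third option. Going down from level $K$, the levels shrink roughly geometrically with ratio $t=K/(n-K)$. The trade is therefore profitable as long as $\log\frac32>\frac{t}{1-t}\log2$. For general $V$ this becomes a discounted optimization problem, whose discount factor varies with the level.

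The results are stated in §2. The discounted problem is analyzed in §3, and §4 connects it to the entropy of a random $V$-monotone function. In §5 we count the functions for an arbitrary finite $V$. In §6 we find their typical shape when $V$ is an interval order.

## 2. Problem statement and main results.

Fix a nonempty finite partial order $(V,\prec)$ with $v$ elements and width $w$. Order $\{0,1\}^n$ coordinatewise. *Level* $m$ consists of the $b_m=\binom nm$ vectors $x$ with $|x|=m$ ones, and $b_m=0$ for $m\notin\{0,\dots,n\}$. As in [4], a function $f:\{0,1\}^n\to V$ is *$V$-monotone* if

$$f(x)\not\succ f(y)\quad\text{whenever } x\prec y .$$

Let $M_V(n)$ be the number of these functions. Logarithms are natural and $n$ is large. Constants may depend on $V$ and on other fixed parameters, but not on $n$.

For an inclusion-maximal antichain $A$ of $V$, let ${\downarrow}A$ and ${\uparrow}A$ be the down-set and the up-set that it generates. Write $A\le B$ if ${\downarrow}A\subseteq{\downarrow}B$. The words *lower* and *higher* refer to this order. Let $r$ be the number of maximal antichains, and put

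$$N(A,B)=|{\uparrow}A\cap{\downarrow}B|\qquad\text{for } A\le B .$$

Two quantities govern the results. The first is

$$\kappa=\max\sum_{i=1}^{q}\log\frac{N(A_{i-1},A_i)}{w},\tag{2.1}$$

taken over sequences $A_0<\dots<A_q$ of maximal antichains with $q\geq0$ and $|A_0|=|A_q|=w$.

For the second, a *descent* from $A$ is a sequence of maximal antichains $A=A_0>A_1>\dots>A_q$ with $q\ge1$, continued by $A_h=A_q$ for $h>q$. Its *gain* is the rational function

$$G(t)=\sum_{h\ge0}c_ht^h,\qquad c_h=\log\frac{N(A_{h+1},A_h)}{|A|},\qquad 0\le t<1.\tag{2.2}$$

Let $\tau(A)$ be the supremum of the $t$ at which one of the finitely many descents from $A$ has positive gain, with $\tau(A)=0$ if there is no descent. The *threshold* of $A$ is

$$\theta(A)=\frac{\tau(A)}{1+\tau(A)}\in[0,\tfrac12].$$

Let $\theta^*(A)$ be the threshold of $A$ in the dual of $V$. Throughout, "dual" means that both $V$ and the cube are turned upside down.

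If $V$ is an antichain, then $M_V(n)=w^{2^n}$. Otherwise we prove that

$$\log M_V(n)-2^n\log w=\begin{cases}\kappa\, b_{\lfloor n/2\rfloor}+O(2^n/n)&\text{if several antichains have size } w,\\[2pt] \Theta\big(b_{\lfloor\vartheta n\rfloor}/n\big)&\text{if only } A \text{ has size } w.\end{cases}$$

In the first case $\kappa>0$. In the second, $\vartheta=\max\{\theta(A),\theta^*(A)\}$ lies strictly between $0$ and $1/2$ (Theorems 1 and 2).

Recall that $V$ is an *interval order* if its elements can be represented by real intervals so that $\alpha\prec\beta$ exactly when the interval of $\alpha$ lies entirely to the left of that of $\beta$. Its maximal antichains are then linearly ordered. We define its *profile* by

$$P(\rho)=\begin{cases}\text{the highest } A \text{ with } \theta(A)<\rho,&0<\rho\le\frac12,\\ \text{the lowest } A \text{ with } \theta^*(A)<1-\rho,&\frac12<\rho<1.\end{cases}\tag{2.3}$$

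Theorem 3 says that, outside a bounded number of levels, a uniformly random $V$-monotone function is almost exactly a family of independent uniform choices $f(x)\in P(|x|/n)$. We do not determine the typical shape for other partial orders.

For two ordered outcomes much more precise results are known. Kleitman [11] proved that $\log M_V(n)\sim b_{\lfloor n/2\rfloor}\log 2$, Korshunov and Sapozhenko found $M_V(n)$ asymptotically (see [12]), and Jenssen, Malekshahian, and Park [9] refined both the count and the typical structure. Alekseev [1] obtained logarithmic asymptotics for order-preserving functions of several variables over a finite partial order. For linearly ordered $V$ the two notions of monotonicity agree, and we claim no novelty for the main term in that case.

Once incomparable outcomes may be mixed freely, the order constraint contributes only a correction to $2^n\log w$. This correction can be exponentially smaller than the middle level, and different thresholds act on exponentially different scales. We know of no earlier treatment of this situation.

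Our upper bounds adapt Kahn's entropy method [10]; see also Engbers and Galvin [7] for its use on graph homomorphisms. A direct application has error $O(2^n/n)$, which would hide every threshold other than $1/2$. We therefore use a version whose error is proportional to the probability of deviating from a given antichain. The order on maximal antichains is classical [2], as is discounted dynamic programming [3].

The carcinogenicity order serves as our running example. It has three maximal antichains, of sizes $1,2,1$. The middle one has a single descent, with gain $\log\frac32-\frac{t}{1-t}\log2$. Hence its two thresholds both equal $\log(3/2)/\log(9/2)$.

## 3. Maximal antichains and their thresholds.

Put $\eta=\log(1+1/v)$.

LEMMA 1. *Let $A$ and $B$ be maximal antichains.*

(a) *The set ${\downarrow}A$ consists of the elements strictly above no element of ${\uparrow}A$, and dually. In particular, $A\le B$ if and only if ${\uparrow}B\subseteq{\uparrow}A$.*

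(b) *We have $N(A,A)=|A|$. If $A\le B$, then $\log N(A,B)$ grows by at least $\eta$ when $B$ is replaced by a higher maximal antichain, or $A$ by a lower one.*

(c) *For every $Y\subseteq V$ there is a lowest maximal antichain $S$ with $Y\subseteq{\downarrow}S$. The set ${\uparrow}S$ consists of the elements strictly below no element of $Y$.*

*Proof.* An element of ${\downarrow}A$ strictly above an element of ${\uparrow}A$ would make two elements of $A$ comparable. An element outside ${\downarrow}A$ is strictly above an element of $A$, by maximality. This gives (a).

For (b), note that ${\uparrow}A\cap{\downarrow}A=A$. If $B<B'$, then some element of $B'$ lies outside ${\downarrow}B$, and it belongs to ${\uparrow}A$. So $N$ grows by at least one, while $N\le v$. The other assertion is dual.

For (c), let $U$ be the up-set of elements strictly below no element of $Y$, and let $S$ be its set of minimal elements. The maximal elements of $Y$ belong to $S$. Thus ${\downarrow}S$ contains both $Y$ and $V\setminus U$, and $S$ is a maximal antichain. If $Y\subseteq{\downarrow}B$, then ${\uparrow}B\subseteq U$ by (a), so $S\le B$. □

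Given a $V$-monotone $f$, define the *state* $s(x)$ as the antichain of Lemma 1(c) for $Y=\{f(z):z\prec x\}$. Then

$$f(x)\in{\uparrow}s(x),\qquad\text{and}\qquad f(x)\in{\downarrow}s(y),\quad s(x)\le s(y)\quad\text{for } x\prec y.\tag{3.1}$$

Conversely, let $S_0\le\dots\le S_{n+1}$ be maximal antichains. Every function whose values on each level $m$ lie in ${\uparrow}S_m\cap{\downarrow}S_{m+1}$ is $V$-monotone. Hence

$$\log M_V(n)\ge\sum_{m=0}^nb_m\log N(S_m,S_{m+1}).\tag{3.2}$$

To study such sums, define for $0\le t<1$

$$F_t(B)=\sup\Big\{\sum_{h\ge0}t^h\log N(B_{h+1},B_h)\ :\ B=B_0\ge B_1\ge\cdots\Big\},$$

and for $B'\le B$ define the *slack*

$$\sigma_t(B',B)=F_t(B)-tF_t(B')-\log N(B',B).$$

Splitting off the first step shows that all slacks are nonnegative, and that for each $B$ some $B'$ has slack zero. Fixing one such $B'$ for each $B$ and iterating, we see that the supremum is attained by a constant sequence or by a descent. Consequently

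$$\sigma_t(A,A)=(1-t)\max\big(\{0\}\cup\{G(t): G \text{ the gain of a descent from } A\}\big).\tag{3.3}$$

LEMMA 2. *There is a constant $\gamma>0$ such that the following hold for all maximal antichains $A,B$ and all $0\le t<1$.*

(a) *If $B<A$, then $F_t(B)\le F_t(A)-\eta$.*

(b) *We have $\tau(A)=0$ only for the lowest maximal antichain, and $\tau(A)<1$ if and only if $|B|<|A|$ for all $B<A$.*

(c) *If $t\ge\tau(A)$, then $\sigma_t(A,A)=0$. If $t<\tau(A)$, then $\sigma_t(A,A)\ge\gamma(\tau(A)-t)$.*

*Proof.* For (a), replace the first term of an optimal sequence from $B$ by $A$, and apply Lemma 1(b). The first assertion of (c) follows from (3.3) and continuity.

Every descent has $G(0)=c_0\ge\eta$, so $\tau=\tau(A)$ is positive whenever a descent exists. If some $B<A$ has $|B|\ge|A|$, then the descent $A>B$ has $G(t)\ge\eta$ for all $t$. In that case $\tau=1$ and $\sigma_t(A,A)\ge\eta(1-t)$.

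Suppose finally that descents exist and that $|B|<|A|$ for all $B<A$. Every gain tends to $-\infty$ as $t\to1$. Hence $0<\tau<1$, and some descent has $G(\tau)=0$. Consider its tails $T_j=\sum_{h\ge j}c_h\tau^h$. Since $\sigma_\tau(A,A)=0$, we have $F_\tau(A)=\log|A|/(1-\tau)$, and therefore

$$T_j\le\tau^j\big(F_\tau(A_j)-F_\tau(A)\big)\le0 .$$

Moreover, $T_0=0$ and $T_1=-c_0\le-\eta$. For $z=t/\tau<1$, summation by parts gives

$$G(t)=\sum_{j\ge1}(z^j-z^{j-1})T_j\ge(1-z)\eta\ge\eta(\tau-t).$$

By (3.3), $\sigma_t(A,A)\ge(1-\tau)\eta(\tau-t)$. □

The discount factor at level $m$ is $t_m=b_{m-1}/b_m=m/(n-m+1)$; we put $t_m=0$ for $m<0$. For any $\tau\in[0,1]$ and $\theta=\tau/(1+\tau)$,

$$t_m-\tau=\frac{(1+\tau)\big(m-\theta(n+1)\big)}{n-m+1}\qquad(0\le m\le n).\tag{3.4}$$

Also,

$$0\le t_m-t_{m-j}\le4j/n\qquad(m\le n/2,\ j\ge0).\tag{3.5}$$

LEMMA 3. *Let $\tau(A)\le t<1$ and $\varphi(B)=F_t(B)-F_t(A)$. For $K\le n$ and $S_0\le\dots\le S_{K+1}$,*

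$$\sum_{m=0}^Kb_m\log\frac{N(S_m,S_{m+1})}{|A|}=b_K\varphi(S_{K+1})+\sum_{m=0}^Kb_m\Big[(t_m-t)\varphi(S_m)-\sigma_t(S_m,S_{m+1})\Big].$$

*Proof.* Since $\sigma_t(A,A)=0$, the $m$th logarithm equals $\varphi(S_{m+1})-t\varphi(S_m)-\sigma_t(S_m,S_{m+1})$. Collect the coefficients of each $\varphi(S_m)$. □

## 4. Entropy bounds.

We write $H$ for entropy. Shearer's inequality [5] states that if every member of a finite family of random variables belongs to exactly $d$ of some given subfamilies, then the entropy of the family is at most $1/d$ times the sum of their entropies. It also holds for conditional entropies.

In this section $A$ is a maximal antichain, and $f$ is a random $V$-monotone function with values in ${\downarrow}A$, having an arbitrary distribution. We write $f_m$, $f_{<m}$, and so on for its restrictions to the indicated levels. Let $x_0\prec\dots\prec x_n$ be a uniformly random maximal chain of the cube, independent of $f$. Put

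$$S_m=s(x_m),\qquad S_{n+1}=A,\qquad p_m=\Pr(S_m\ne A).$$

Then $S_0\le\dots\le S_{n+1}=A$, so $p_m$ is nonincreasing.

LEMMA 4. *For $0\le m\le n$,*

$$H(f_m\mid f_{<m})\le b_m\Big(\mathbb E\log N(S_m,S_{m+1})+\frac{\log r}{m+1}\,p_m\Big).\tag{4.1}$$

*If $\chi$ is a map on $V$ whose fibers are chains, then also*

$$H(f_m\mid f_{<m},\chi\circ f)\le b_m\Big(\Pr(S_m\ne S_{m+1})\log v+\frac{\log r}{m+1}\,p_m\Big).\tag{4.2}$$

*Proof.* Let $m<n$. Each $x$ on level $m$ lies below $n-m$ vectors $y$ on level $m+1$, and $s(x)$ is determined by $f_{<m}$. With $x$ and $y$ ranging over these two levels, Shearer's inequality gives

$$H(f_m\mid f_{<m})\le\frac1{n-m}\sum_y\Big[H\big(s(y)\mid f_{<m}\big)+\sum_{x\prec y}H\big(f(x)\mid s(x),s(y)\big)\Big].$$

By (3.1), the innermost entropy is at most $\mathbb E\log N(s(x),s(y))$. Next, $s(x)=A$ forces $s(y)=A$. Hence, for each of the $m+1$ vectors $x\prec y$,

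$$H\big(s(y)\mid f_{<m}\big)\le H\big(s(y)\mid s(x)\big)\le\Pr(s(x)\ne A)\log r .$$

Average this bound over $x$. There are $(n-m)b_m$ pairs $x\prec y$, and $(x_m,x_{m+1})$ is uniform among them, so (4.1) follows.

For (4.2), condition on $\chi\circ f$ throughout. If $s(x)=s(y)$, then $f(x)$ lies in the antichain $s(x)$ and is determined by $\chi(f(x))$. Otherwise it has at most $v$ possible values.

For $m=n$, both bounds follow directly from $f(x_n)\in{\uparrow}S_n\cap{\downarrow}A$. □

The factor $p_m$ in the error term allows that term to be absorbed at all levels beyond a bounded distance above the threshold.

LEMMA 5. *Suppose that $\theta=\theta(A)<1/2$. There are constants $C_0,C_1$, independent of the distribution of $f$, such that for all $K\le n$*

$$H(f_{\le K})\le\sum_{m\le K}b_m\log|A|+\frac{C_1}{n}b_{\lfloor\theta n\rfloor}-\frac{\eta}{2n}\sum_{\theta n+C_0\le m\le K}(m-\theta n)\,b_mp_m .$$

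*Proof.* If $\theta=0$, then ${\downarrow}A=A$ and every $p_m$ is zero, so the claim is trivial. Otherwise sum (4.1) and apply Lemma 3 with $t=\tau=\tau(A)$. Here $\varphi(A)=0$, and $\varphi(B)\le-\eta$ for $B<A$. Dropping the slacks and the term $b_K\varphi(S_{K+1})$ gives

$$H(f_{\le K})-\sum_{m\le K}b_m\log|A|\le\sum_{m\le K}b_m\Big[(t_m-\tau)\,\mathbb E\varphi(S_m)+\frac{\log r}{m+1}\,p_m\Big].$$

Let $C_0=2+2\log r/(\eta\theta)$. For $m\ge\theta n+C_0$, equation (3.4) bounds the bracket by

$$\frac{p_m}{n}\Big(-\eta(m-\theta n-1)+\frac{\log r}{\theta}\Big)\le-\frac{\eta}{2n}(m-\theta n)p_m .$$

For $m<\theta n+C_0$, both $|t_m-\tau|$ and $1/(m+1)$ are $O((|m-\theta n|+1)/n)$. In this range $b_m$ decays geometrically as $m$ decreases, because $\theta<1/2$. These levels therefore contribute $O(b_{\lfloor\theta n\rfloor}/n)$. □

## 5. The number of $V$-monotone functions.

Throughout this section $k=\lfloor n/2\rfloor$.

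THEOREM 1. *If the finite partial order $V$ has more than one antichain of size $w$, then $\kappa>0$ and*

$$\log M_V(n)=2^n\log w+\kappa\binom{n}{\lfloor n/2\rfloor}+O(2^n/n).$$

*Proof.* Let $A\ne B$ be antichains of size $w$. Every element of $A\cup B$ is minimal or maximal in this union, and the elements of $A\cap B$ are both. So the minimal elements and the maximal elements form two antichains of total size at least $2w$. Both have size $w$, and the first is strictly lower than the second. Lemma 1(b) now gives $\kappa>0$.

For the lower bound, place an optimal sequence from (2.1) on consecutive levels next to $k$, extend it by its end terms, and apply (3.2). The levels involved have size $(1-O(1/n))b_k$.

For the upper bound, let $c(B,B')=\log(N(B,B')/w)$. Apply (4.1) to a uniform $f$, with $A$ the highest maximal antichain. The error terms sum to $O(2^n/n)$. It remains to bound $\sum_mb_mc(S_m,S_{m+1})$ for an arbitrary sequence $S_0\le\dots\le S_{n+1}$.

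Give a sequence $B_0<\dots<B_q$ with $q\ge0$ the value $\sum_ic(B_{i-1},B_i)$, reduced by $r\log v$ if $|B_0|<w$. Let $\psi(B)$ be the largest value of a sequence ending at $B$. Then $c(B,B')\le\psi(B')-\psi(B)$ for $B<B'$. If $|B|=w$, then $c(B,B)=0$ and $0\le\psi(B)\le\kappa$. If $|B|<w$, then $c(B,B)\le-\eta$.

With $I=\{m\le n: S_m=S_{m+1},\ |S_m|<w\}$, we obtain

$$\sum_{m=0}^nb_mc(S_m,S_{m+1})\le\sum_{m=0}^{n+1}(b_{m-1}-b_m)\psi(S_m)-\eta\sum_{m\in I}b_m .$$

The indices with $|S_m|=w$ contribute at most $\kappa\sum_m\max\{b_{m-1}-b_m,0\}=\kappa b_k$.

For a sufficiently small constant $\delta>0$, an index $m\in I$ with $|m-n/2|\le\delta n$ has $|(t_m-1)\psi(S_m)|\le\eta$, so its net contribution is nonpositive. The other indices in $I$ contribute an exponentially small fraction of $2^n$.

At most $r$ indices remain, and each contributes $O(\max_m|b_{m-1}-b_m|)=O(2^n/n)$. □

THEOREM 2. *Suppose that the finite partial order $V$ is not an antichain and that $A$ is its only antichain of size $w$. Then $\vartheta=\max\{\theta(A),\theta^*(A)\}$ satisfies $0<\vartheta<1/2$, and*

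$$\log M_V(n)=2^n\log w+\Theta\Big(\frac1n\binom{n}{\lfloor\vartheta n\rfloor}\Big).$$

*Proof.* The antichain $A$ cannot be both lowest and highest, so the bounds on $\vartheta$ follow from Lemma 2(b).

For the lower bound we may assume, by duality, that $\vartheta=\theta(A)$. Put $\tau=\tau(A)$, $K=\lfloor\vartheta n\rfloor-C$, and $t=t_K$, where $C$ is a large constant. By (3.4), $\tau-t\ge C/n$. By (3.3) and Lemma 2(c), some descent from $A$ has $G(t)\ge\gamma C/n$.

Take $S_{K+1-h}=A_h$ for $0\le h\le K+1$, and $S_m=A$ for $m>K$. Then (3.2) gives

$$\log M_V(n)-2^n\log w\ge\sum_{h\ge0}b_{K-h}c_h .$$

We have $b_{K-h}/b_K=t_Kt_{K-1}\cdots t_{K-h+1}$, which by (3.5) differs from $t^h$ by at most $4h^2\tau^{h-1}/n$. The last sum is therefore $b_K(G(t)+O(1/n))$, with an implied constant independent of $C$. For large $C$ it is at least $b_K/n=\Omega(b_{\lfloor\vartheta n\rfloor}/n)$.

For the upper bound, partition $V$ into $w$ chains by Dilworth's theorem [6]. Let $\chi(\alpha)$ be the element of $A$ on the chain of $\alpha$. Put $\pi(\alpha)=\alpha$ for $\alpha\in{\downarrow}A$, and $\pi(\alpha)=\chi(\alpha)$ otherwise. If $\pi(\alpha)\succ\pi(\beta)$, then $\pi(\beta)\notin A$, and so $\alpha\succeq\pi(\alpha)\succ\pi(\beta)=\beta$.

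Thus, if $f$ is a uniform $V$-monotone function, then $g=\pi\circ f$ is $V$-monotone with values in ${\downarrow}A$. Define $g^*$ dually. The pair $(g,g^*)$ determines $f$. Since $\chi\circ g=\chi\circ g^*=\chi\circ f$, the pair $(g_{\le k},g^*_{>k})$ determines $\chi\circ f$. Therefore

$$H(f)\le\Big[H(g_{\le k})+H(g_{>k}\mid g_{\le k},\chi\circ f)\Big]+\Big[H(g^*_{>k})+H(g^*_{\le k}\mid g^*_{>k},\chi\circ f)\Big].\tag{5.1}$$

Use the notation of §4 for $g$. After level $k$, the sequence $S_m$ changes fewer than $r$ times, and it does not change at all if $S_k=A$. By (4.2), the second term in the first bracket is

$$O\big(p_kb_k+p_k2^n/n\big)=O\big(p_k2^n/\sqrt n\big).$$

On the other hand, $p_m\ge p_k$ for $m\le k$ and $\theta(A)<1/2$. So the term subtracted in Lemma 5, with $K=k$, is $\Omega(p_k2^n)$. The first bracket in (5.1) is thus at most

$$\sum_{m\le k}b_m\log w+\frac{C_1}{n}b_{\lfloor\theta(A)n\rfloor}.$$

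The dual argument, with $K=n-k-1$, bounds the second bracket by $\sum_{m>k}b_m\log w+O(b_{\lfloor\theta^*(A)n\rfloor}/n)$. Adding the two bounds completes the proof. □

In the running example this gives $\log M_V(n)=2^n\log2+\Theta(2^{\lambda n}/n^{3/2})$, where $\lambda\approx0.841$ is the binary entropy of the threshold.

## 6. Typical predictions for interval orders.

Let $V$ now be an interval order. The sets $\{\beta:\beta\prec\alpha\}$ are nested, and each $V\setminus{\uparrow}A$ is a union of such sets. So the maximal antichains form a chain $L_1<\dots<L_r$. Define $\ell,u:V\to\{1,\dots,r\}$ by

$${\downarrow}L_i=\{\alpha:\ell(\alpha)\le i\},\qquad{\uparrow}L_i=\{\alpha:u(\alpha)\ge i\}.$$

Both maps are onto. By Lemma 1, $\alpha\not\succ\beta$ if and only if $\ell(\alpha)\le u(\beta)$. Thus the intervals $[\ell(\alpha),u(\alpha)]$ represent $V$.

Form a new interval order $V'$ on $\{1,\dots,v\}$ by giving element $i$ the $i$th smallest left endpoint and the $i$th smallest right endpoint, counted with multiplicity.

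LEMMA 6. *The orders $V$ and $V'$ have the same numbers $N(L_i,L_j)$, and hence the same thresholds. For a uniformly random monotone $f$, the function $x\mapsto\max_{y\preceq x}\ell(f(y))$ has the same distribution for $V$ as for $V'$. So does the function $x\mapsto\min_{y\succeq x}u(f(y))$.*

*Proof.* Pairwise intersecting intervals have a common point, and every $i\in\{1,\dots,r\}$ is both a left and a right endpoint. Hence in either order the maximal antichains are the sets of intervals containing $i$, and

$$N(L_i,L_j)=|\{\alpha:\ell(\alpha)\le j\}|-|\{\alpha:u(\alpha)<i\}| .$$

This depends only on the two multisets of endpoints.

Now prescribe an order-preserving function $g:\{0,1\}^n\to\{1,\dots,r\}$, and count the monotone $f$ with $\max_{y\preceq x}\ell(f(y))=g(x)$ for all $x$. Let $g^-(x)=\max_{y\prec x}g(y)$, the empty maximum being 1. If $g(x)=g^-(x)$, then $f(x)$ may be any interval containing $g(x)$. Otherwise it may be any interval starting at $g(x)$. These choices are independent, and their numbers again depend only on the multisets of endpoints. The last assertion is dual. □

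The advantage of $V'$ is that $\ell$ and $u$ are both nondecreasing on $\{1,\dots,v\}$. The constraints $\ell(f(x))\le u(f(y))$ are then preserved by pointwise minima and maxima, so the $V'$-monotone functions form a distributive lattice. We can therefore use the FKG inequality [8]: under the uniform measure on a finite distributive lattice, any two increasing events, and any two decreasing events, are nonnegatively correlated.

LEMMA 7. *Let $V$ be an interval order, let $A$ be a maximal antichain with $\theta(A)<1/2$, and fix $a>0$. For a sufficiently large constant $C$, a uniformly random $V$-monotone $f$ has each of the following properties with probability at least $1-\exp(-n^a)$.*

(a) *$f(x)\in{\uparrow}A$ for all $x$ with $|x|\ge\theta(A)n+C$.*

(b) *$f(x)\in{\downarrow}A$ for all $x$ with $|x|\le\rho n-C$. Here $\rho$ is any fixed number such that $\theta(A)<\rho\le1/2$ and $\theta(B)\ge\rho$ for all $B>A$.*

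*Proof.* Each property is determined by one of the two functions in Lemma 6, so we may assume that $V=V'$. Then ${\downarrow}A$ is an initial segment of $\{1,\dots,v\}$ and ${\uparrow}A$ is a final segment. Put $j=\lceil a\rceil+3$.

Both parts use the following covering argument. Let $\Omega$ be a sublattice of the monotone functions that is invariant under permutations of the attributes, with the uniform measure. Let $k/n$ be bounded away from 0 and 1. Suppose that events $\mathcal E_z$ are indexed by the vectors $z$ on one of the levels $k\pm j$, that they all have the same probability $p$, and that they are all increasing or all decreasing. Call a set $Z$ of such vectors a *cover* if at least half of the vectors on level $k$ are comparable with a member of $Z$. Suppose that

$$\Pr\Big(\bigcap_{z\in Z}\mathcal E_z\Big)\le\exp(-b_k/n)\qquad\text{for every cover } Z.\tag{6.1}$$

Each $z$ is comparable with the same number $d=\Omega(n^j)$ of vectors on level $k$. Choosing $\lceil b_k/d\rceil$ vectors $z$ independently at random covers an expected fraction at least $1-1/e$ of that level. So there is a cover with $|Z|\le2b_k/d$. By FKG, $p^{|Z|}\le\exp(-b_k/n)$, and hence

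$$\Pr\Big(\bigcup_z\mathcal E_z\Big)\le2^n\exp\big(-d/(2n)\big)\le\exp(-n^a).\tag{6.2}$$

*Part* (a). The case $\theta(A)=0$ is trivial, so let $\theta=\theta(A)>0$. Failure is a decreasing event. By FKG, it suffices to bound its probability within the decreasing set $\Omega$ of monotone functions with values in ${\downarrow}A$. Note that $|\Omega|\ge|A|^{2^n}$.

Let $k=\lceil\theta n\rceil+C'$ with $C'\ge C_0$. For $z$ on level $k+j$, let $\mathcal E_z$ be the decreasing event that $f(x)\notin{\uparrow}A$ for some $x\succeq z$. By (3.1), this event implies $s(y)\ne A$ for all $y\preceq z$.

Let $Z$ be a cover, and let $f$ be uniform on $\bigcap_{z\in Z}\mathcal E_z$, which we may assume nonempty. Then $p_k\ge1/2$. Since $b_{\lfloor\theta n\rfloor}\le b_k$, Lemma 5 with $K=n$ gives

$$H(f)\le2^n\log|A|+\Big(C_1-\frac{\eta C'}{4}\Big)\frac{b_k}{n}.$$

For large $C'$ this proves (6.1), and (6.2) gives (a).

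*Part* (b). Put $\tau'=\rho/(1-\rho)$, $K=\lfloor\rho n\rfloor-C'$, and $t=t_K$. All implied constants below are independent of $C'$. By (3.4), $\tau'-t\ge C'/n$, and $t\to\tau'>\tau(A)$. Lemma 2(c) therefore gives

$$\sigma_t(A,A)=0,\qquad\sigma_t(B,B)\ge\gamma C'/n\quad\text{for } B>A.\tag{6.3}$$

Failure is now an increasing event. It suffices to bound its probability within the increasing set $\Omega$ of monotone functions that take values in ${\uparrow}A$ and equal the last element $v$ on all levels above $K$. Since $u(v)=r$, the latter requirement puts no constraint on the lower levels.

We first bound $|\Omega|$ from below. We claim that every $B>A$ admits some $B'$ with $A\le B'<B$ and $\sigma_t(B',B)=0$. By (6.3), some $B'<B$ has slack zero. Suppose that $B'<A$. The formula for $N$ in the proof of Lemma 6 gives

$$N(B',B)+N(A,A)=N(A,B)+N(B',A).$$

Since $N(A,A)$ is the least of these four numbers, $N(B',B)N(A,A)\le N(A,B)N(B',A)$. It follows that

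$$\sigma_t(A,B)+\sigma_t(B',A)\le\sigma_t(B',B)+\sigma_t(A,A)=0 .$$

So $B'$ can be replaced by $A$, proving the claim.

We can thus pass from $L_r$ to $A$ in fewer than $r$ steps of slack zero. For $\varphi=F_t-F_t(A)$, each such step satisfies $\varphi(B)\le\log v+t\varphi(B')$. Hence $0\le\varphi(B)\le\varphi(L_r)\le r\log v$ for all $B\ge A$.

Use these steps, followed by repetitions of $A$, as $S_{K+1}\ge S_K\ge\dots\ge S_0$, and apply the construction behind (3.2) on levels $0,\dots,K$. Lemma 3 and (3.5) yield

$$\log|\Omega|\ge\Lambda-O(b_K/n),\qquad\text{where }\ \Lambda=\sum_{m\le K}b_m\log|A|+b_K\varphi(L_r).\tag{6.4}$$

Now let $k=K-r$. For $z$ on level $k-j$, let $\mathcal E_z$ be the increasing event that $f(x)\notin{\downarrow}A$ for some $x\preceq z$. Let $Z$ be a cover, and let $f$ be uniform on $\bigcap_{z\in Z}\mathcal E_z$, again assumed nonempty.

We use the dual state $s^*(x)$, the highest maximal antichain whose up-set contains $f(y)$ for all $y\succ x$. Along a random maximal chain, put $S_0=A$ and $S_{m+1}=s^*(x_m)$, so that $A=S_0\le S_1\le\cdots$. The event $\mathcal E_z$ implies $s^*(y)\ne A$ for all $y\succeq z$. Hence $\Pr(S_{k+1}\ne A)\ge1/2$.

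The dual of (4.1) reads

$$H(f_m\mid f_{>m})\le b_m\Big(\mathbb E\log N(S_m,S_{m+1})+\frac{\log r}{n-m+1}\Pr(S_{m+1}\ne A)\Big).$$

Sum this over $m\le K$ and apply Lemma 3. Since $(t_m-t)\varphi(S_m)\le0$, we get

$$H(f)\le\Lambda+\mathbb E\sum_{m\le K}b_m\Big(\frac{2\log r}{n}\,\mathbf 1[S_{m+1}\ne A]-\sigma_t(S_m,S_{m+1})\Big).$$

Fewer than $r$ terms have $S_m\ne S_{m+1}$, and their sum is at most $O(b_K/n)$. Terms with $S_m=S_{m+1}=A$ vanish. By (6.3), a term with $S_m=S_{m+1}>A$ is at most $-\gamma C'b_m/(2n)$, provided that $\gamma C'\ge4\log r$. If $S_{k+1}\ne A$, then at least one of the $r$ indices $k<m\le K$ is of this last kind. Consequently

$$H(f)\le\Lambda+O(b_K/n)-\frac{\gamma C'}{4n}\,b_k .$$

For large $n$ we have $b_K\le(2/\tau')^rb_k$. Comparison with (6.4) now proves (6.1) for large $C'$, and (6.2) gives (b). □

By Lemma 2(b), the profile (2.3) equals the lowest antichain of size $w$ just below $1/2$, and the highest one just above $1/2$. It is therefore a nondecreasing step function. Let $P_1<\dots<P_q$ be its values, with $P=P_i$ on $(\rho_{i-1},\rho_i)$, where $0=\rho_0<\dots<\rho_q=1$. Define the *bands*

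$$X_i=\{x:\ \rho_{i-1}n+C\le|x|\le\rho_in-C\},$$

omitting the lower bound for $i=1$ and the upper bound for $i=q$.

THEOREM 3. *Let $V$ be a finite interval order and let $a>0$. There is a constant $C$ such that the following holds for large $n$. The restriction of a uniformly random $V$-monotone function to $X_1\cup\dots\cup X_q$ is within total variation distance $\exp(-n^a)$ of a family of independent values, in which the value at $x\in X_i$ is uniform on $P_i$.*

*Proof.* Let $\mathcal G$ be the event that, for every $1\le i<q$,

$$f(x)\in{\downarrow}P_i\ \text{ whenever } |x|\le\rho_in-C,\qquad f(x)\in{\uparrow}P_{i+1}\ \text{ whenever } |x|\ge\rho_in+C.\tag{6.5}$$

If $\rho_i\le1/2$, then (2.3) gives $\theta(P_i)<\rho_i\le\theta(B)$ for all $B>P_i$. So Lemma 7(b) applies to the first condition. If $\rho_i<1/2$, then $\theta(P_{i+1})\le\rho_i$, so Lemma 7(a) applies to the second. The remaining cases are the duals of these two. Using the lemma with exponent $a+1$, we obtain $\Pr(\mathcal G)\ge1-\exp(-n^a)$.

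Take $f\in\mathcal G$ and $x\in X_i$. All values below $x$ lie in ${\downarrow}P_i$, and all values above $x$ lie in ${\uparrow}P_i$. For the outer bands this uses ${\uparrow}P_1={\downarrow}P_q=V$. Replacing $f(x)$ by any element of $P_i$ therefore preserves monotonicity, and it also preserves (6.5). Conditioned on $\mathcal G$, the values on the bands thus have exactly the stated product distribution. □

The conclusion survives weighting the functions by how well they fit a moderate amount of data. As in [4], fix a finite penalty for each pair of a predicted and an observed outcome, and let $\varepsilon[f]$ be the total penalty of $f$ on the observations.

COROLLARY 1. *Let $V$ be a finite interval order and let $a>0$. Given at most $n^a$ observations, draw a $V$-monotone $f$ with probability proportional to $\exp(-\varepsilon[f])$. For a suitable constant $C$, the conclusion of Theorem 3 holds for the unobserved vectors in the bands.*

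*Proof.* Choose $C$ so that $\mathcal G$ fails with probability at most $\exp(-n^{a+1})$ under the uniform measure. The weights change probabilities by a factor of at most $\exp(O(n^a))$. They do not depend on the values at unobserved vectors, so the last paragraph of the preceding proof still applies to those vectors. □

Table 1 gives the profiles of some layered orders, in which every element of a layer is below every element of the next. The second row is the running example. The third has two thresholds below the middle. In the fourth, a whole layer of outcomes is skipped: a typical function can use it only on a bounded number of levels.

TABLE 1
*Profiles of some layered orders, with breakpoints rounded to three decimals.*

| Layer sizes, bottom to top | Breakpoints $\rho_i$ | Sizes of $P_1,\dots,P_q$ |
|---|---|---|
| 1, 1 | 0.500 | 1, 1 |
| 1, 2, 1 | 0.270, 0.730 | 1, 2, 1 |
| 1, 2, 3 | 0.270, 0.358 | 1, 2, 3 |
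| 1, 2, 5 | 0.224 | 1, 5 |
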